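\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}
\def\cX{\mathcal{X}}
\def\TV{\mathrm{TV}}
\def\KL{\mathrm{KL}}
\def\cl{\mathrm{cl}}
\def\Cov{\mathrm{Cov}}
\def\dd{\,\mathrm{d}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\ov{\overline}
\def\eps{\epsilon}

\title{\textbf{Minimax Model Free Prediction with Conditional Diffusion Models: The Larger Dimension Sets the Rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
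\maketitle

\begin{abstract}
Conditional diffusion models allow inference in deep nonparametric regression to be based on generated responses. Jiao, Kang, Liu, Peng and Zuo justified this for compactly supported Lipschitz densities whose diffused score is Lipschitz in the covariate. With covariate dimension $d_X$ and response dimension $d_Y$, their total variation rate is $n^{-1/(2(d_Y+3)(d_X+d_Y+3))}$. Later theory for jointly Lipschitz densities gives $n^{-1/(2+d_X+d_Y)}$. We prove that, under the original assumptions, a ReLU network trained by score matching and sampled by the Euler--Maruyama scheme attains $n^{-1/(2+\max\{d_X,d_Y\})}$ up to logarithms. We also prove a matching minimax lower bound. If the design density is bounded below, a localized version attains the rate at all covariate values simultaneously. For a scalar response, this yields asymptotic normality of the generated mean over a range of generated sample sizes that is optimal up to logarithms.

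\vspace{0.5cm}\noindent{\bf KEY WORDS}: Conditional diffusion model, Minimax rate, End-to-end error analysis, Mixed smoothness, Statistical inference.
\end{abstract}

\section{Introduction}
Deep neural networks (DNNs) are now a standard tool in nonparametric regression. Consider i.i.d.\ copies $\{(X_i,Y_i)\}_{i=1}^n$ of a pair $(X,Y)\in\R^{d_X}\times\R^{d_Y}$, with regression function
$$
f_0(x):=\E(Y|X=x).
$$
Convergence rates for DNN estimators of $f_0$ are well understood, but limit distributions are much harder to obtain. Jiao et al.\ \cite{JKLPZ} proposed to learn the whole conditional law $P_{Y|X=x}$ with a diffusion model, generate $M$ responses from it, and studentize their mean. The procedure is valid if the learned law is within $o(M^{-1/2})$ of the truth in total variation (TV). Its scope therefore depends on the end-to-end TV rate.

The main theorem of \cite{JKLPZ} assumes that the response is bounded, that its conditional density is Lipschitz in $y$, and that the diffused score is Lipschitz in $x$. It gives the rate
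\begin{equation}\label{eq:old}
\wt{\mathcal O}\Big(n^{-\frac{1}{2(d_Y+3)(d_X+d_Y+3)}}\Big).
\end{equation}
Sharp results are known for jointly smooth conditional densities \cite{FYWC,TLY,CJKS,Zhu}. At Lipschitz smoothness their rate is $n^{-1/(2+d_X+d_Y)}$, which one might expect to be the best possible replacement for \eqref{eq:old}. We show that the correct rate is, up to logarithms,
\begin{equation}\label{eq:new}
n^{-\frac{1}{2+\max\{d_X,d_Y\}}}.
\end{equation}
This is polynomially faster for every pair of dimensions. For $d_X=d_Y=1$, the three exponents are $1/40$, $1/4$ and $1/3$.

The following informal count explains \eqref{eq:new}. To reach accuracy $\eps$, the sampler must predict the injected noise to accuracy $\eps$ at noise levels $\sigma\in[\eps,1]$. For fixed $x$, this takes about $\sigma^{-d_Y}$ parameters. The noise predictor is $-\sigma$ times the score, so its Lipschitz constant in $x$ is of order $\sigma$, and a covariate mesh of $\eps/\sigma$ suffices. Level $\sigma$ thus costs $\sigma^{-d_Y}(\sigma/\eps)^{d_X}\le\eps^{-\max\{d_X,d_Y\}}$ parameters. The finest resolutions in $x$ and in $y$ are never needed at the same noise level.

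\subsection{Main Contributions}
\begin{itemize}
\item Under the three assumptions of \cite{JKLPZ}, we prove the rate \eqref{eq:new}, up to logarithms, for empirical score matching over sparse ReLU networks with a fully discrete sampler. The covariate distribution is arbitrary, and the conditional density may vanish. If the Lipschitz constant of the score grows like $\sigma^{-a}$, $0\le a\le1$, the effective dimension becomes $\max\{d_X,d_Y+ad_X\}$. The sum of the dimensions is the endpoint $a=1$.
\item We prove a matching lower bound for every $a$. Under the assumptions of \cite{JKLPZ} with $d_X\ne d_Y$, the minimax risk has exactly the order \eqref{eq:new}.
\item For design densities bounded below, we obtain the rate uniformly in $x$. Asymptotic normality then needs only $n\gg M^{1+\max\{d_X,d_Y\}/2}$, up to logarithms, in place of $n\ge M^{(d_Y+3)(d_X+d_Y+4)}$. The new exponent is optimal when $d_Y\le d_X$.
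\end{itemize}

\subsection{Related Work}
\noindent\textbf{Deep nonparametric regression:}
We rely on standard approximation and entropy bounds for ReLU networks \cite{Yar,SH,Suz}. It is classical that mixed smoothness lowers the effective dimension of an estimation problem; see \cite{Neu,Aka} for hyperbolic wavelet estimators and \cite{Suz} for DNNs. The count above is a hyperbolic cross of this kind. What we add is that the Lipschitz score assumption forces mixed smoothness, and that score matching exploits it through the noise level.

\noindent\textbf{Statistical inference:}
Minimax conditional density estimation in TV is studied in \cite{LNB}, where Lipschitz regularity in each variable separately gives $n^{-1/(2+d_X+d_Y)}$. Other metrics and manifold supports are treated in \cite{TY}. The inference procedure analyzed here is due to \cite{JKLPZ}, and a bootstrap variant appears in \cite{CJKS}.

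\noindent\textbf{Diffusion models:}
Sampling guarantees given an accurate score are proved in \cite{CCL,BDDD,CDG}, and our discretization argument follows these works. Nearly minimax unconditional rates appear in \cite{OAS,ZYLL}, and gains from factorized densities in \cite{FGL}. It is known that $\wt{\mathcal O}(\sigma^{-d})$ network parameters suffice above noise level $\sigma$ for a general sub-Gaussian law on $\R^d$ \cite{FL,GJ}. We prove the version we need by moment matching, as in \cite{GV}.

The closest conditional results are \cite{FYWC,TLY,CJKS,Zhu}. They bound the covariate-averaged error over H\"older classes. In particular, Tang, Lin and Yang \cite{TLY} obtain $\wt{\mathcal O}(n^{-1/(2+d_X/\alpha_X+d_Y/\alpha_Y)})$ for densities that are bounded below and have smoothness $\alpha_X$ in $x$ and $\alpha_Y$ in $y$. Our use of different network sizes on dyadic time blocks comes from \cite{OAS,TLY}. Training on the sampling grid is also analyzed in \cite{Zhu}. These H\"older rates are optimal for their own classes, but they do not use the Lipschitz score assumption.

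\subsection{Notations and Paper Organization}
We write $\|\cdot\|$ for the Euclidean norm and $\cl_R$ for coordinatewise clipping to $[-R,R]$. The covariate space is $\cX=[0,1]^{d_X}$; rescaling any other cube only changes $\beta$ below. The law of $X$ is $P_X$. Constants $c,C$, and those implicit in $\lesssim$, depend only on the dimensions and the constants in the assumptions. We take $n$ larger than such a constant.

Sections \ref{sec:prel} and \ref{sec:method} give the preliminaries and the method. Section \ref{sec:ta} states the results, Section \ref{sec:prs} outlines the main proof, and Section \ref{sec:con} concludes. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:prel}
\noindent\textbf{OU Process:}
The Ornstein--Uhlenbeck process $\mathrm d\ov Y_t=-\ov Y_t\dd t+\sqrt2\dd B_t$ satisfies $\ov Y_t=\mu_t\ov Y_0+\sigma_tZ$ at each $t$. Here $Z\sim\cN(0,I)$ is independent of $\ov Y_0$, $\mu_t:=e^{-t}$ and $\sigma_t^2:=1-e^{-2t}$. With $\rho_t:=\sigma_t/\mu_t$, we have
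\begin{equation}\label{eq:rho}
\min\{\rho_t,1\}/\sqrt2\le\sigma_t\le\min\{\rho_t,1\},\qquad \frac{\mathrm d}{\mathrm dt}\log\rho_t=\sigma_t^{-2}.
\end{equation}

\begin{definition}[TV Distance]
For probability measures $P,Q$, let $\TV(P,Q):=\sup_A|P(A)-Q(A)|$. For densities, this is half the $L^1$ distance.
\end{definition}

\begin{definition}[ReLU DNNs]
$\mathrm{NN}(H,J,\kappa)$ consists of the feedforward ReLU networks with at most $H$ layers, at most $J$ units per layer, and at most $J$ nonzero parameters, each of absolute value at most $\kappa$. The size of a network is its number of nonzero parameters.
\end{definition}

\begin{definition}[Covering number]
$\mathsf N(\delta,\cG)$ is the least cardinality of a subset of $\cG$ that is within $\delta$ of every element of $\cG$ in the supremum norm.
\end{definition}
For inputs bounded by $B$, with $B,J,\kappa\ge2$ and $\delta\le1$, \cite[Lemma 3]{Suz} gives
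\begin{equation}\label{eq:cover}
\log\mathsf N(\delta,\mathrm{NN}(H,J,\kappa))\lesssim JH\log(HJ\kappa B/\delta).
\end{equation}

\section{Problem Setting}\label{sec:method}
Let $a\in[0,1]$ be the exponent in Assumption \ref{ass:score} below. The setting of \cite{JKLPZ} is $a=0$. Put
$$
D:=\max\{d_X,\ d_Y+ad_X\},\qquad \eps:=n^{-1/(2+D)},\qquad R:=4\sqrt{\log n}.
$$

\noindent\textbf{Forward Process:}
Start the OU process from the density $p_0(\cdot|x)$ of $P_{Y|X=x}$, and let $p_t(\cdot|x)$ be the density of $\ov Y_t$. The optimal noise predictor is
$$
g^*(t,y,x):=\E[Z\,|\,\ov Y_t=y,X=x]=-\sigma_t\nabla_y\log p_t(y|x).
$$

\noindent\textbf{Reverse Process:}
Let $b(t,y,x):=y+2\nabla_y\log p_t(y|x)$. By \cite{HP}, the process $Y_u:=\ov Y_{T-u}$ solves
\begin{equation}\label{eq:rev}
\mathrm dY_u=b(T-u,Y_u,x)\dd u+\sqrt2\dd B_u,\qquad Y_0\sim p_T(\cdot|x).
\end{equation}
Define times $\tau_0<\dots<\tau_N$ by $\rho_{\tau_k}^2=\eps^2(1+\eps^2)^k$, where $N$ is the first index with $\rho_{\tau_N}\ge n$. Set $T_0:=\tau_0$, $T:=\tau_N$ and $\Delta_k:=\tau_k-\tau_{k-1}$. Then
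\begin{equation}\label{eq:grid}
\sigma_{T_0}\asymp\eps,\quad \mu_T\le\frac1n,\quad T+N\eps^2\lesssim\log n,\quad
\Delta_k=\tfrac12\log(1+\eps^2\sigma_{\tau_{k-1}}^2)\le\eps^2\sigma_{\tau_k}^2.
\end{equation}

\noindent\textbf{Score Matching:}
Draw $m\ge n$ i.i.d.\ pairs $(t_j,Z_j)$, independently of the data, where $t_j$ is uniform on $\{\tau_1,\dots,\tau_N\}$ and $Z_j\sim\cN(0,I)$ is independent of $t_j$. We use the denoising loss \cite{Vin} in noise-prediction form \cite{HJA}:
$$
\wh{\mathcal L}(g):=\frac1{mn}\sum_{i=1}^n\sum_{j=1}^m\big\|g(t_j,\mu_{t_j}Y_i+\sigma_{t_j}Z_j,X_i)-Z_j\big\|^2.
$$
For a set $A$ of pairs $(t,x)$, the loss $\wh{\mathcal L}_A$ keeps only the terms with $(t_j,X_i)\in A$. Fix a large constant $C_0=C_0(d_X,d_Y)$ and let
$$
\cG(J):=\Big\{(t,y,x)\mapsto\cl_R f(t,\cl_{R+1}y,x):\ f\in\mathrm{NN}(C_0\log^3n,J,n^{C_0})\Big\}.
$$
Both clippings are themselves ReLU layers. Define $\cG^0(J)$ in the same way, without the input $x$. The \emph{global estimator} is
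\begin{equation}\label{eq:global}
\wh g\in\mathop{\arg\min}_{g\in\cG(J)}\wh{\mathcal L}(g),\qquad J:=C_0\eps^{-D}\log^{d_X+d_Y+4}n.
\end{equation}

For guarantees at individual covariate values we use a second estimator. Let $r_\ell:=2^\ell\eps$ for $0\le\ell\le\ov\ell:=\lfloor\log_2(1/\eps)\rfloor$. Let $I_\ell$ consist of the times $t\in\{\tau_1,\dots,\tau_N\}$ with $r_\ell\le\rho_t<2r_\ell$, dropping the upper constraint when $\ell=\ov\ell$. By \eqref{eq:rho}, $\sigma_t\le2r_\ell$ on every $I_\ell$. Partition $\cX$ into a family $\mathcal Q_\ell$ of cubes of side $1/q_\ell$, where
$$
q_\ell:=\big\lceil r_\ell^{1-a}\eps^{-1}\log n\big\rceil\ge\log n.
$$
The \emph{localized estimator} is defined on each $A=I_\ell\times Q$, $Q\in\mathcal Q_\ell$, by
\begin{equation}\label{eq:local}
\wh g|_A\in\mathop{\arg\min}_{g\in\cG^0(J_\ell)}\wh{\mathcal L}_A(g),\qquad J_\ell:=C_0r_\ell^{-d_Y}\log^{d_Y+3}n.
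\end{equation}

\noindent\textbf{Prior Distribution Replacement and EM Discretization:}
For either estimator, the fitted drift is $\wh s(t,y,x):=y-2\wh g(t,y,x)/\sigma_t$. The Euler--Maruyama (EM) scheme starts from $\check Y_N\sim\cN(0,I)$ and sets
\begin{equation}\label{eq:EM}
\check Y_{k-1}=\check Y_k+\Delta_k\,\wh s(\tau_k,\check Y_k,x)+\sqrt{2\Delta_k}\,\xi_k,\qquad k=N,\dots,1,
\end{equation}
with independent $\xi_k\sim\cN(0,I)$. We denote the law of $\check Y_0$ by $\check p_{T_0}(\cdot|x)$.

\noindent\textbf{Statistical Inference:}
Run \eqref{eq:EM} independently $M$ times and project the outputs onto $[0,1]^{d_Y}$. Let $\ov{\wh Y}_x$ and $\wh S_x^2$ be their sample mean and sample covariance. Algorithm \ref{alg} summarizes the procedure.

\begin{algorithm}[h]
\caption{Inference from a Conditional Diffusion Model}\label{alg}
\begin{algorithmic}
\STATE 1. {\bf Input:} $\{(X_i,Y_i)\}_{i=1}^n$, $x$, $M$, and a level $\alpha\in(0,1)$.
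\STATE 2. {\bf Score estimation:} Compute $\wh g$ from \eqref{eq:local}.
\STATE 3. {\bf Data generation:} Draw $M$ projected outputs of \eqref{eq:EM}.
\STATE 4. {\bf Output:} The region $\{v:M\|\wh S_x^{-1}(\ov{\wh Y}_x-v)\|^2\le\chi^2_{d_Y,1-\alpha}\}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:ta}
\begin{assumption}[Bounded Support]\label{ass:supp}
Every $p_0(\cdot|x)$, $x\in\cX$, vanishes outside $[0,1]^{d_Y}$.
\end{assumption}
\begin{assumption}[Lipschitz Continuity]\label{ass:lip}
Every $p_0(\cdot|x)$, $x\in\cX$, is $L$-Lipschitz on $\R^{d_Y}$.
\end{assumption}
\begin{assumption}[Lipschitz Score]\label{ass:score}
For all $t>0$, $y\in\R^{d_Y}$ and $x,x'\in\cX$,
$$
\|\nabla_y\log p_t(y|x)-\nabla_y\log p_t(y|x')\|\le\beta\sigma_t^{-a}\|x-x'\|.
$$
\end{assumption}

\begin{remark}
With $a=0$, these are the assumptions of \cite{JKLPZ}. There the score condition is imposed on $[T_0,T]$ with $\beta$ fixed, and these intervals exhaust $(0,\infty)$ as $n$ grows. Taking $a>0$ weakens the condition. Lemma \ref{lem:example} verifies it for a nonparametric family of reweighted log-concave densities.
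\end{remark}

Our main result is stated in terms of
$$
\delta_n:=n^{-\frac1{2+D}}(\log n)^{\frac{d_X+d_Y}2+5}.
$$

\begin{theorem}[End-to-End Convergence Rate]\label{th:main}
Let Assumptions \ref{ass:supp}--\ref{ass:score} hold and let $m\ge n$.
\begin{itemize}
\item[(i)] For every $P_X$, the global estimator \eqref{eq:global} satisfies
$$
\E\int\TV\big(\check p_{T_0}(\cdot|x),p_0(\cdot|x)\big)P_X(\mathrm dx)\le C\delta_n.
$$
\item[(ii)] If $P_X$ has a density bounded below by $c_X>0$ on $\cX$, then with probability at least $1-C/n$ the localized estimator \eqref{eq:local} satisfies
$$
\sup_{x\in\cX}\TV\big(\check p_{T_0}(\cdot|x),p_0(\cdot|x)\big)\le C\delta_n.
$$
\end{itemize}
For $a=0$, both bounds are $\wt{\mathcal O}(n^{-1/(2+\max\{d_X,d_Y\})})$.
\end{theorem}

\begin{remark}
The drift error bounded in \cite{JKLPZ} is an average over $X$, so (i) is the direct counterpart of \eqref{eq:old}. A statement at every $x$ needs some design condition, since $p_0(\cdot|x)$ is not identified outside the support of $P_X$. Apart from tuning, the estimator in (i) differs from that of \cite{JKLPZ} in two ways. The network predicts the noise, and the training times come from the sampling grid.
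\end{remark}

Next we show that the exponent is optimal. Let
$$
\mathfrak R_n:=\inf_{\wh p}\ \sup_{p_0,P_X}\ \E\int\TV\big(\wh p(\cdot|x),p_0(\cdot|x)\big)P_X(\mathrm dx),
$$
where $\wh p$ ranges over all estimators, possibly randomized, and $p_0$ over the conditional densities satisfying Assumptions \ref{ass:supp}--\ref{ass:score}.

\begin{theorem}[Minimax Rate]\label{th:minimax}
Let $\beta>0$ and $L>2(d_Y+1)$.
\begin{itemize}
\item[(i)] For every $a\in[0,1]$, we have $\mathfrak R_n\ge cn^{-1/(2+D)}$. This holds even if $P_X$ is known to be uniform.
\item[(ii)] Let $a=0$. If $d_X\ne d_Y$, then $\mathfrak R_n\asymp n^{-1/(2+\max\{d_X,d_Y\})}$. If $d_X=d_Y$, the upper bound holds with an extra factor $\log n$.
\end{itemize}
\end{theorem}

\begin{remark}
The condition on $L$ excludes only trivial models. Assumptions \ref{ass:supp}--\ref{ass:lip} bound $p_0(y|x)$ by $L$ times the distance from $y$ to the complement of the cube. That distance has integral $\int_0^{1/2}(1-2u)^{d_Y}\dd u=1/(2d_Y+2)$. For $L\le2(d_Y+1)$, at most one density is therefore admissible.
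\end{remark}

\begin{theorem}[Asymptotic Normality]\label{th:clt}
In the setting of Theorem \ref{th:main}(ii), let $n,M\to\infty$ with $M\delta_n^2\to0$. Along every sequence of admissible targets and points $x=x_n\in\cX$,
\begin{equation}\label{eq:clt}
\sqrt M\,\wh S_x^{-1}\big(\ov{\wh Y}_x-f_0(x)\big)\Rightarrow\cN(0,I).
\end{equation}
Conversely, let $D=d_X$, $\beta>0$, $L>2(d_Y+1)$, and let $P_X$ be uniform. If any data-driven generator with outputs in $[0,1]^{d_Y}$ satisfies \eqref{eq:clt} along all such sequences, then $M=\mathcal O(n^{2/(2+D)})$.
\end{theorem}

\begin{remark}
For $a=0$ and a scalar response, $D=d_X$ always holds. When $d_X=d_Y=1$, the requirement $n\ge M^{24}$ of \cite{JKLPZ} becomes $n\gg M^{3/2}$ up to logarithms, and $3/2$ cannot be lowered.
\end{remark}

\section{Proof Sketch}\label{sec:prs}
We outline the proof of Theorem \ref{th:main}, under Assumptions \ref{ass:supp}--\ref{ass:score} throughout. Fix $x$, and let $\wt p_{T_0}$ be the output law of \eqref{eq:EM} when it is started from $p_T(\cdot|x)$. Then
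\begin{equation}\label{eq:decomp}
\TV(\check p_{T_0},p_0)\le\TV(\check p_{T_0},\wt p_{T_0})+\TV(p_{T_0},p_0)+\TV(\wt p_{T_0},p_{T_0}).
\end{equation}

\subsection{Bound $\TV(\check p_{T_0},\wt p_{T_0})$}
The two chains differ only in their starting law.
\begin{theorem}\label{th:init}
For every $x$, $\TV(\check p_{T_0},\wt p_{T_0})\le\TV(p_T,\cN(0,I))\lesssim1/n$.
\end{theorem}

\subsection{Bound $\TV(p_{T_0},p_0)$}
This is the only step of the proof that uses Assumption \ref{ass:lip}.
\begin{theorem}\label{th:stop}
For every $x$, $\TV(p_{T_0},p_0)\lesssim\eps$.
\end{theorem}

\subsection{Bound $\TV(\wt p_{T_0},p_{T_0})$}
For a function $f$ of $y$, define
$$
\cE_t(f;x):=\int\|f(y)-g^*(t,y,x)\|^2p_t(y|x)\dd y.
$$
For a function $g$ of $(t,y,x)$, we write $\cE_t(g;x)$ for $\cE_t(g(t,\cdot,x);x)$, and set
$$
\cR_A(g):=\frac1N\sum_{k=1}^N\int 1_A(\tau_k,x)\,\cE_{\tau_k}(g;x)\,P_X(\mathrm dx).
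$$
We omit $A$ when it is the whole space. The first lemma shows that a predictor which is accurate at one covariate is accurate throughout a cell. The two errors are integrated against different laws, and these laws may be much farther than $\eps$ apart.

\begin{lemma}[Covariate Transfer]\label{lem:transfer}
Let $t\in I_\ell$ and $\|x-x'\|_\infty\le1/q_\ell$. Every measurable $f:\R^{d_Y}\to[-R,R]^{d_Y}$ satisfies
$$
\cE_t(f;x)\lesssim\cE_t(f;x')+\eps^2.
$$
\end{lemma}

One network per cell therefore suffices. A power of $r\in[\eps,1]$ is largest at an endpoint, so
\begin{equation}\label{eq:count}
q_\ell^{d_X}r_\ell^{-d_Y}\lesssim\eps^{-d_X}r_\ell^{(1-a)d_X-d_Y}\log^{d_X}n\le\eps^{-D}\log^{d_X}n=n\eps^2\log^{d_X}n.
\end{equation}
This inequality is where the dimension $D$ arises.

\begin{lemma}[Approximation Error]\label{lem:approx}
\begin{itemize}
\item[(i)] For every $\ell$ and $v\in\cX$, there is $g_{\ell,v}\in\cG^0(J_\ell)$ with $\cE_t(g_{\ell,v};v)\lesssim(\log n)/n$ for all $t\in I_\ell$.
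\item[(ii)] There is $g^\circ\in\cG(J)$ with $\cE_{\tau_k}(g^\circ;x)\lesssim\eps^2$ for all $1\le k\le N$ and $x\in\cX$.
\end{itemize}
\end{lemma}

\begin{lemma}[Statistical Error]\label{lem:stat}
Fix a measurable set $A$, a class $\cG$ of functions with values in $[-R,R]^{d_Y}$, and $g^\circ\in\cG$. If $\wh g$ minimizes $\wh{\mathcal L}_A$ over $\cG$, then with probability at least $1-Cn^{-4}$,
$$
\cR_A(\wh g)\lesssim\cR_A(g^\circ)+\frac{\log n}{n}\big(\log\mathsf N(1/n,\cG)+\log n\big).
$$
\end{lemma}

\begin{theorem}[Error Bound for Score Estimation]\label{th:score}
With probability at least $1-C/n$, the global estimator satisfies $\cR(\wh g)\lesssim\delta_n^2/\log n$. If the design density is bounded below, then with the same probability the localized estimator satisfies
$$
\sup_{x\in\cX}\frac1N\sum_{k=1}^N\cE_{\tau_k}(\wh g;x)\lesssim\frac{\delta_n^2}{\log n}.
$$
\end{theorem}

The last step converts this into a sampling bound. It needs no Lipschitz constraint on the network.

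\begin{theorem}\label{th:sample}
For every $x$ and every bounded measurable $\wh g$,
$$
\TV^2(\wt p_{T_0},p_{T_0})\lesssim\Big(\eps^2+\frac1N\sum_{k=1}^N\cE_{\tau_k}(\wh g;x)\Big)\log n.
$$
\end{theorem}

\section{Conclusion}\label{sec:con}
Under a Lipschitz score assumption, the minimax exponent is determined by the larger of the two dimensions, and a conditional diffusion model attains it. We have not optimized the logarithmic factor in the diffusion bound, nor determined the logarithmic factor in $\mathfrak R_n$ when $d_X=d_Y$. As in \cite{JKLPZ}, the analysis concerns exact empirical minimizers. Higher smoothness and optimization error are left for future work.

\section*{Appendix}
Section \ref{app:a} proves the transfer lemma, and Section \ref{app:b} treats score estimation. Sections \ref{app:c}--\ref{app:e} bound the terms of \eqref{eq:decomp}. Section \ref{app:f} proves the main results.

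We write $d:=d_Y$ and $K:=R\sqrt d$. Gaussian tail bounds give
\begin{equation}\label{eq:tail}
\mathbb P(\|Z\|_\infty>R)+\E\|Z-\cl_RZ\|+\E\|Z-\cl_RZ\|^2\lesssim n^{-8}.
\end{equation}
The squared distance to a cube is convex. Conditional Jensen's inequality therefore gives, for all $t$ and $x$,
\begin{equation}\label{eq:clip}
\cE_t(\cl_Rg^*;x)\le\E\|Z-\cl_RZ\|^2\lesssim n^{-8}.
\end{equation}

\appendix
\section{Lipschitz Continuity}\label{app:a}
\begin{proof}[Proof of Lemma \ref{lem:transfer}]
We first show that every measurable $\varphi:\R^d\to[0,1]$ satisfies
\begin{equation}\label{eq:change}
\int\varphi(y)p_t(y|x)\dd y\lesssim\int\varphi(y)p_t(y|x')\dd y+\frac1n.
\end{equation}
The Hessian of $\log p_s$ equals $-\sigma_s^{-2}I+\mu_s^2\sigma_s^{-4}\Cov(\ov Y_0|\ov Y_s=y)$, which is bounded for $s\in[T_0,T]$. Hence \eqref{eq:rev} has a unique solution up to time $T-T_0$, for each covariate and each initial law.

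Let $Y$ solve \eqref{eq:rev} with covariate $x$ under $\mathbb P$, and put
$$
\theta_u:=\frac{b(T-u,Y_u,x')-b(T-u,Y_u,x)}{\sqrt2},\qquad
\Lambda:=\exp\Big(\int_0^{T-t}\theta_u^\top\mathrm dB_u-\frac12\int_0^{T-t}\|\theta_u\|^2\dd u\Big).
$$
By Assumption \ref{ass:score}, \eqref{eq:rho} and $q_\ell\ge\log n$, every path satisfies
$$
\int_0^{T-t}\|\theta_u\|^2\dd u\le2\beta^2\|x-x'\|^2\log\frac{\rho_T}{\rho_{T_0}}\le\frac{C_1}{\log n}.
$$
Novikov's condition holds. Under $\mathbb Q:=\Lambda\mathbb P$, Girsanov's theorem shows that $Y$ follows the reverse dynamics for $x'$, started from $p_T(\cdot|x)$. By Theorem \ref{th:init}, this initial law is within $C/n$ of $p_T(\cdot|x')$ in TV. So the $\mathbb Q$-law of $Y_{T-t}$ is within $C/n$ of $p_t(\cdot|x')$.

The exponential martingale inequality gives
$$
\mathbb P\Big(\int_0^{T-t}\theta_u^\top\mathrm dB_u<-\sqrt{2C_1}\Big)\le\frac1n.
$$
Outside this event, $\Lambda\ge c$. Thus $\E_{\mathbb P}\varphi(Y_{T-t})\le c^{-1}\E_{\mathbb Q}\varphi(Y_{T-t})+1/n$, which proves \eqref{eq:change}.

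Write $g^*_x:=g^*(t,\cdot,x)$. Since $\sigma_t\le2r_\ell$, Assumption \ref{ass:score} gives
$$
\sup_y\|g^*_x-g^*_{x'}\|\le\beta\sqrt{d_X}\,(2r_\ell)^{1-a}/q_\ell\lesssim\eps.
$$
Clipping is $1$-Lipschitz, so \eqref{eq:clip} yields
$$
\cE_t(f;x)\lesssim\int\|f-\cl_Rg^*_{x'}\|^2p_t(y|x)\dd y+\eps^2.
$$
Apply \eqref{eq:change} with $\varphi=\|f-\cl_Rg^*_{x'}\|^2/(4K^2)$. The lemma follows because $\|f-\cl_Rg^*_{x'}\|\le\|f-g^*_{x'}\|$ and $K^2/n\lesssim\eps^2$.
\end{proof}

The next lemma provides the examples used in the lower bound. For a function on $[0,1]^d$, put $[f]:=\sup_{y\ne y'}|f(y)-f(y')|/\|y-y'\|^{1-a}$.

\begin{lemma}\label{lem:example}
Let $p_0(y|x)=p_*(y)w_x(y)$, where $p_*$ is a log-concave density supported in $[0,1]^d$. Suppose that, for all $x,x'$,
$$
w_x\ge w_{\min}>0,\qquad[w_x]\le B,\qquad\|w_x-w_{x'}\|_\infty+[w_x-w_{x'}]\le B\|x-x'\|.
$$
Then Assumption \ref{ass:score} holds with $\beta=2d(B/w_{\min}+B^2/w_{\min}^2)$.
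\end{lemma}
\begin{proof}
Fix $t$ and $y$. Let $V,V'$ be independent, with density proportional to $p_*(z)\exp(-\|z-y/\mu_t\|^2/(2\rho_t^2))$. By the Brascamp--Lieb inequality \cite{BL}, reweighting a Gaussian by a log-concave function does not increase its covariance. Together with the bounded support and \eqref{eq:rho}, this gives $\E\|V-V'\|^2\le2d\min\{\rho_t^2,1\}\le4d\sigma_t^2$. Hence
$$
\|\Cov(f(V),V)\|\le\tfrac12[f]\,\E\|V-V'\|^{2-a}\le2d[f]\sigma_t^{2-a}.
$$
The score equals $(\mu_tm_x-y)/\sigma_t^2$, where
$$
m_x:=\frac{\E[w_x(V)V]}{\E w_x(V)}=\E V+\frac{\Cov(w_x(V),V)}{\E w_x(V)}.
$$
It follows that
$$
\|m_x-m_{x'}\|\le2d\sigma_t^{2-a}\Big(\frac{[w_x-w_{x'}]}{w_{\min}}+\frac{[w_{x'}]\,\|w_x-w_{x'}\|_\infty}{w_{\min}^2}\Big).
$$
Multiplying by $\mu_t/\sigma_t^2$ proves the claim.
\end{proof}

\section{Approximation and Statistical Errors}\label{app:b}
\subsection{Approximation Error}
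We begin with standard network constructions.

\begin{lemma}\label{lem:elem}
Fix $\gamma\ge1$. Each of the maps
$$
(u,v)\mapsto uv\ \text{ on }[-n^\gamma,n^\gamma]^2,\qquad u\mapsto e^{-u}\ \text{ on }[0,\infty),\qquad u\mapsto u^{-1/2}\ \text{ on }[n^{-\gamma},1]
$$
is approximated uniformly within $n^{-\gamma}$ by a ReLU network of depth and size $\mathcal O(\log^3n)$, with parameters bounded by $n^{\mathcal O(1)}$. The constants depend only on $\gamma$.
\end{lemma}
\begin{proof}
Multiplication on $[0,1]^2$ is approximated within $\eta$ by a network of depth and size $\mathcal O(\log(1/\eta))$ with bounded parameters \cite{Yar,SH}. An affine change of variables gives the first claim.

For the second, square $(1-2^{-k}u)_+$ repeatedly, $k$ times. The result is within $2^{-k}$ of $e^{-u}$.

For the third, iterate $z_{j+1}=z_j(3-uz_j^2)/2$ from $z_0=1$. The residual $e_j:=1-uz_j^2$ satisfies $e_{j+1}=e_j^2(3+e_j)/4\in[0,e_j^2]$. Hence $1\le z_j\le u^{-1/2}$ and $u^{-1/2}-z_k\le n^{\gamma/2}(1-n^{-\gamma})^{2^k}$.

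In both cases $k=\mathcal O(\log n)$ steps suffice. Clip the iterates to $[0,n^\gamma]$, where each step is $n^{\mathcal O(1)}$-Lipschitz. Errors are then amplified by at most $e^{\mathcal O(\log^2n)}$ in total. It is enough to compute each product with a network of size $\mathcal O(\log^2n)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
Fix $\ell$ and $v$, and let $\nu:=P_{Y|X=v}$. Put $G_0(w):=e^{-\|w\|^2/2}$, $G_i(w):=w_iG_0(w)$ for $1\le i\le d$, and
$$
F_i(t,y):=\int G_i\Big(\frac{y-\mu_tz}{\sigma_t}\Big)\nu(\mathrm dz).
$$
Then $|F_i|\le1$, $g_i^*(t,y,v)=F_i/F_0$ and $p_t(y|v)=(2\pi\sigma_t^2)^{-d/2}F_0$.

\medskip\noindent\textbf{Moment Matching.}
Let $k:=\lceil\log n\rceil$, and partition $[0,1]^d$ into $\lceil1/r_\ell\rceil^d$ equal cubes. By Carath\'eodory's theorem, the restriction of $\nu$ to each cube can be replaced by a positive measure on the closed cube with at most $k^d+1$ atoms and the same moments of degree less than $k$. This produces a probability measure $\nu'$ with $\mathcal O(r_\ell^{-d}\log^dn)$ atoms $z_s$. Define $F_i'$ with $\nu'$ in place of $\nu$.

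We have $G_0(w)=\E\cos\langle w,Z\rangle$ and $G_i(w)=\E[Z_i\sin\langle w,Z\rangle]$. By Cauchy--Schwarz, their $k$th derivatives in a direction $u$ are bounded by
$$
\big(\E\langle u,Z\rangle^{2k}\big)^{1/2}\le\|u\|^k(2^kk!)^{1/2}.
$$
For $t\in I_\ell$, the argument $(y-\mu_tz)/\sigma_t$ moves by at most $\sqrt d\,r_\ell/\rho_t\le\sqrt d$ as $z$ ranges over a cube. On each cube, the Taylor polynomials of degree $k-1$ have equal integrals under the two measures. Therefore, for all $y$ and $0\le i\le d$,
\begin{equation}\label{eq:match}
|F_i-F_i'|\le2\big((2d)^k/k!\big)^{1/2}\lesssim n^{-5}.
\end{equation}

\medskip\noindent\textbf{Approximation on a Compact Set.}
Let $\wt g_i:=F_i'/\max\{F_0',n^{-2}\}$. On $[T_0,T]\times[-R-1,R+1]^d$, it is computed by evaluating, in order:
\begin{itemize}
\item $\mu_t=e^{-t}$, $\sigma_t^2=1-e^{-2t}\in[1/n,1]$, and $\sigma_t^{-1}$;
\item for each atom, $w_s=(y-\mu_tz_s)\sigma_t^{-1}$, $\|w_s\|^2$, and $G_i(w_s)$;
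\item the sums $F_i'$, the quantity $\max\{F_0',n^{-2}\}^{-1/2}$, its square, and $\wt g_i$.
\end{itemize}
This is a bounded number of stages. Each consists of affine maps, clippings and $\mathcal O(r_\ell^{-d}\log^dn)$ parallel copies of the maps in Lemma \ref{lem:elem}. After its inputs are clipped to their exact ranges, each stage is $n^C$-Lipschitz with $C=C(d)$. Lemma \ref{lem:elem}, with a large enough $\gamma=\gamma(d)$, thus gives a network within $1/n$ of $\wt g$. Its depth is $\mathcal O(\log^3n)$, its size is $\mathcal O(r_\ell^{-d}\log^{d+3}n)$, and its parameters are polynomially bounded. Clipping its input and output defines $g_{\ell,v}\in\cG^0(J_\ell)$.

\medskip\noindent\textbf{$L^2$ Approximation.}
For $t\in I_\ell$, let $E:=\{y:\|y\|_\infty\le R+1,\ F_0(t,y)\ge n^{-2}\}$. Since $\sigma_t^{-d}\lesssim\eps^{-D}=n\eps^2$, \eqref{eq:tail} gives
$$
\int_{E^c}p_t(y|v)\dd y\lesssim n^{-8}+n^{-2}\sigma_t^{-d}R^d\lesssim\frac1n.
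$$
On $E$, \eqref{eq:match} gives $|\wt g_i-g_i^*|\lesssim n^{-5}(n^2+n^4)\lesssim1/n$. So $\|g_{\ell,v}-\cl_Rg^*\|$ is at most $C/n$ on $E$ and at most $2K$ elsewhere. Together with \eqref{eq:clip}, this proves (i).

\medskip\noindent\textbf{Assembly.}
For $v\in\{0,1/q_\ell,\dots,1\}^{d_X}$, let $\phi_{\ell,v}(x):=\prod_i(1-q_\ell|x_i-v_i|)_+$. These functions form a partition of unity on $\cX$. Let $\chi_\ell$ be a trapezoid function equal to $1$ on $I_\ell$ and to $0$ at the other grid times. By \eqref{eq:grid}, its slopes can be taken $\mathcal O(\eps^{-4})$. Set
$$
g(t,y,x):=\sum_\ell\chi_\ell(t)\sum_v\phi_{\ell,v}(x)\,g_{\ell,v}(t,y).
$$
For $t\in I_\ell$, convexity, Lemma \ref{lem:transfer} and part (i) give
$$
\cE_t(g;x)\le\sum_v\phi_{\ell,v}(x)\,\cE_t(g_{\ell,v};x)\lesssim\eps^2.
$$
There are $\mathcal O(n)$ summands in $g$. Each coordinate of a summand is a product of $d_X+2$ network outputs bounded by $R$. By Lemma \ref{lem:elem} and \eqref{eq:count}, $g$ is approximated within $1/n$ by a network of depth $\mathcal O(\log^3n)$, with polynomially bounded parameters and size at most
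$$
C\sum_\ell q_\ell^{d_X}r_\ell^{-d}\log^{d+3}n\lesssim\eps^{-D}\log^{d_X+d+4}n.
$$
At grid times $g$ takes values in $[-R,R]^d$, so clipping the output keeps the accuracy $1/n$. All architecture constants depend only on the dimensions. This proves (ii) for large enough $C_0$.
\end{proof}

\subsection{Statistical Error}
\begin{proof}[Proof of Lemma \ref{lem:stat}]
Write $V_i:=(X_i,Y_i)$ and $W_j:=(t_j,Z_j)$. For a generic independent pair $V=(X,Y)$, $W=(t,Z)$, evaluate all functions at $(t,\mu_tY+\sigma_tZ,X)$. Let $g^\flat$ be the conditional mean of $Z^\flat:=\cl_RZ$ given this triple. Put
$$
h_g(V,W):=1_A(t,X)\big(\|g-Z^\flat\|^2-\|g^\flat-Z^\flat\|^2\big),\qquad
r(g):=\E h_g=\E\big[1_A\|g-g^\flat\|^2\big].
$$
Then $|h_g|\le4K^2$, $\E h_g^2\le16K^2r(g)$ and $|h_g-h_{g'}|\le4K\|g-g'\|$. Take $\lambda:=1/(32K^2)$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives
$$
\E e^{-\lambda h_g}\le e^{-\lambda r(g)/2},\qquad\E e^{\lambda h_g}\le e^{3\lambda r(g)/2}.
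$$
Following Hoeffding \cite{Hoe}, write the double average as
$$
\ov h_g:=\frac1{mn}\sum_{i,j}h_g(V_i,W_j)=\frac1m\sum_{l=1}^m\frac1n\sum_{i=1}^nh_g(V_i,W_{i+l}),
$$
with the index of $W$ taken modulo $m$. Since $m\ge n$, each inner sum has i.i.d.\ terms. Jensen's inequality yields
$$
\E e^{n\lambda(r(g)/2-\ov h_g)}\le1,\qquad\E e^{n\lambda(\ov h_g-3r(g)/2)}\le1.
$$
Let $u:=(\log\mathsf N(1/n,\cG)+4\log n)/(n\lambda)$. Apply Markov's inequality and a union bound over a $1/n$-net. With probability at least $1-2n^{-4}$,
$$
r(g)\le2\ov h_g+2u+12K/n\quad\text{for all }g\in\cG,\qquad\ov h_{g^\circ}\le\tfrac32r(g^\circ)+u.
$$
Moreover, $\wh{\mathcal L}_A(\wh g)\le\wh{\mathcal L}_A(g^\circ)$ implies
$$
\ov h_{\wh g}-\ov h_{g^\circ}\le\frac{4K}m\sum_{j=1}^m\|Z_j-Z_j^\flat\|.
$$
By \eqref{eq:tail}, the right side is at most $4K/n$ with probability at least $1-Cn^{-7}$. On both events, $r(\wh g)\le3r(g^\circ)+4u+20K/n$. Finally, $\E\|g^\flat-g^*\|^2\lesssim n^{-8}$ by \eqref{eq:tail}. Hence $\cR_A\le2r+Cn^{-8}$ and $r\le2\cR_A+Cn^{-8}$, which completes the proof.
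\end{proof}

\subsection{Error Bound for Score Estimation}
\begin{proof}[Proof of Theorem \ref{th:score}]
By \eqref{eq:cover}, $\log\mathsf N(1/n,\cG(J))\lesssim J\log^4n$. For the global estimator, Lemmas \ref{lem:approx}(ii) and \ref{lem:stat} give
$$
\cR(\wh g)\lesssim\eps^2+\frac{J\log^5n}n\lesssim\eps^2\log^{d_X+d+9}n=\frac{\delta_n^2}{\log n}.
$$

For the localized estimator, let $A=I_\ell\times Q$ and choose any $v\in Q$. Lemmas \ref{lem:transfer} and \ref{lem:approx}(i) give $\cR_A(g_{\ell,v})\lesssim\eps^2P_X(Q)$. There are $\mathcal O(n)$ such sets $A$. By Lemma \ref{lem:stat} and \eqref{eq:cover}, with probability at least $1-C/n$ they all satisfy
$$
\cR_A(\wh g)\lesssim\eps^2P_X(Q)+\frac{r_\ell^{-d}\log^{d+8}n}n.
$$
On $A$, the function $\wh g$ does not depend on the covariate. For $x\in Q$, apply Lemma \ref{lem:transfer} and average over $x'\in Q$ with respect to $P_X$. Using $P_X(Q)\ge c_Xq_\ell^{-d_X}$ and \eqref{eq:count}, we get
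$$
\frac1N\sum_{t\in I_\ell}\cE_t(\wh g;x)\lesssim\frac{\cR_A(\wh g)}{P_X(Q)}+\eps^2\lesssim\eps^2\log^{d_X+d+8}n.
$$
Summing over the $\mathcal O(\log n)$ values of $\ell$ proves the claim.
\end{proof}

\section{Bound $\TV(\check p_{T_0},\wt p_{T_0})$}\label{app:c}
\begin{proof}[Proof of Theorem \ref{th:init}]
The first inequality is data processing. For $z\in[0,1]^d$,
$$
\KL\big(\cN(\mu_Tz,\sigma_T^2I)\,\big\|\,\cN(0,I)\big)=\tfrac12\big(\mu_T^2\|z\|^2-d\mu_T^2-d\log(1-\mu_T^2)\big)\le d\mu_T^2.
$$
The second follows from convexity, Pinsker's inequality and $\mu_T\le1/n$.
\end{proof}

\section{Bound $\TV(p_{T_0},p_0)$}\label{app:d}
\begin{proof}[Proof of Theorem \ref{th:stop}]
Write $p:=p_0(\cdot|x)$, $\mu:=\mu_{T_0}$ and $\sigma:=\sigma_{T_0}$. Let $\varphi_\sigma$ be the density of $\cN(0,\sigma^2I)$. The function $p$ is $L$-Lipschitz and supported in the unit cube, so
$$
\|p(\cdot-u)-p\|_1\le2L\|u\|,\qquad
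\|\mu^{-d}p(\cdot/\mu)-p\|_1\le1-\mu^d+L\sqrt d\,(\mu^{-1}-1)\lesssim\sigma^2.
$$
Now $p_{T_0}=\mu^{-d}p(\cdot/\mu)*\varphi_\sigma$, and convolution with $\varphi_\sigma$ contracts $L^1$. Hence
$$
\|p_{T_0}-p\|_1\le C\sigma^2+\|p*\varphi_\sigma-p\|_1\le C\sigma^2+2L\sqrt d\,\sigma\lesssim\eps,
$$
as claimed.
\end{proof}

\section{Bound $\TV(\wt p_{T_0},p_{T_0})$}\label{app:e}
\begin{proof}[Proof of Theorem \ref{th:sample}]
We use the Girsanov bound of \cite[Section 5.2]{CCL}, in the form given for the EM scheme in \cite[Appendix E]{JKLPZ}. Whenever the right side is finite,
\begin{equation}\label{eq:girs}
\KL(p_{T_0}\|\wt p_{T_0})\le\sum_{k=1}^N\int_{\tau_{k-1}}^{\tau_k}\E\big\|b(t,\ov Y_t,x)-\wh s(\tau_k,\ov Y_{\tau_k},x)\big\|^2\dd t.
\end{equation}
Put $U_t:=\nabla\log p_t(\ov Y_t|x)$, so that $\E\|U_t\|^2\le d/\sigma_t^2$. The difference inside the norm equals
$$
(\ov Y_t-\ov Y_{\tau_k})-2(1-e^{t-\tau_k})U_{\tau_k}+\frac{2(\wh g-g^*)(\tau_k,\ov Y_{\tau_k},x)}{\sigma_{\tau_k}}+2(U_t-e^{t-\tau_k}U_{\tau_k}).
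$$
By \eqref{eq:grid}, the first two terms have second moments $\mathcal O(\Delta_k+\Delta_k^2/\sigma_{\tau_k}^2)=\mathcal O(\eps^2)$. They contribute $\mathcal O(\eps^2\log n)$ to \eqref{eq:girs}. The third contributes at most
$$
C\eps^2\sum_{k=1}^N\cE_{\tau_k}(\wh g;x)\lesssim\frac{\log n}N\sum_{k=1}^N\cE_{\tau_k}(\wh g;x).
$$

For the fourth, let $t<t'$. Then $\ov Y_{t'}$ is $e^{t-t'}\ov Y_t$ plus independent Gaussian noise. Differentiating this convolution gives $\E[U_t|\ov Y_{t'}]=e^{t-t'}U_{t'}$. With $\Phi(t):=e^{-2t}\E\|U_t\|^2$, we obtain
$$
\E\|U_t-e^{t-t'}U_{t'}\|^2=e^{2t}\big(\Phi(t)-\Phi(t')\big).
$$
In particular, $\Phi$ is nonincreasing. Let $v_k:=\rho_{\tau_k}^2=e^{2\tau_k}-1$ and $\Phi_k:=\Phi(\tau_k)$. Then $v_k\Phi_k\le d$ and $v_k-v_{k-1}=\eps^2v_{k-1}$. Summation by parts gives
\begin{align*}
\sum_{k=1}^N\int_{\tau_{k-1}}^{\tau_k}e^{2t}\big(\Phi(t)-\Phi_k\big)\dd t
&\le\frac{\eps^2}2\sum_{k=1}^Nv_{k-1}(\Phi_{k-1}-\Phi_k)\\
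&\le\frac{\eps^2}2\Big(v_0\Phi_0+\sum_{k=1}^{N-1}(v_k-v_{k-1})\Phi_k\Big)\le\frac{d\eps^2}2(1+N\eps^2).
\end{align*}
This is $\mathcal O(\eps^2\log n)$. Pinsker's inequality completes the proof.
\end{proof}

\section{Proof of Main Results}\label{app:f}
\begin{proof}[Proof of Theorem \ref{th:main}]
By \eqref{eq:decomp} and Theorems \ref{th:init}, \ref{th:stop} and \ref{th:sample}, every $x$ satisfies
$$
\TV^2\big(\check p_{T_0}(\cdot|x),p_0(\cdot|x)\big)\lesssim\eps^2\log n+\frac{\log n}N\sum_{k=1}^N\cE_{\tau_k}(\wh g;x).
$$
Part (ii) now follows from Theorem \ref{th:score}. For (i), integrate over $P_X$ and apply Cauchy--Schwarz on the event of Theorem \ref{th:score}. Its complement contributes at most $C/n$, because $\TV\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:minimax}(i)]
Let $P_X$ be uniform, and let
$$
p_*(y):=2(d+1)\operatorname{dist}\big(y,\R^d\setminus[0,1]^d\big).
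$$
This is a $2(d+1)$-Lipschitz density. It is concave on the cube, hence log-concave, and it is at least $1$ on $[1/4,3/4]^d$. Choose
$$
(q,q'):=\begin{cases}(\lceil\eps^{-1}\rceil,\ 1),&D=d_X,\\(\lceil\eps^{-a}\rceil,\ \lceil\eps^{-1}\rceil),&D>d_X.\end{cases}
$$
In both cases,
\begin{equation}\label{eq:qq}
\eps q'\le2,\qquad\eps q(q')^{1-a}\le4,\qquad S:=q^{d_X}(q')^d\ge\eps^{-D}=n\eps^2.
\end{equation}
Let $\phi(x):=\prod_i(1-|2x_i-1|)_+$ and $\psi(y):=(2y_1-1)\prod_i(1-|2y_i-1|)_+$. Note that $\int\psi=0$ and $\int y_1\psi>0$. Let $\phi_j$ be the copies of $\phi$, translated and dilated, on the $q^{d_X}$ equal subcubes of $\cX$. Let $\psi_k$ be the corresponding copies of $\psi$ on the $(q')^d$ equal subcubes of $[1/4,3/4]^d$. For $\omega\in\{-1,1\}^S$ and a small constant $c_0\le1/4$, set
$$
u_\omega(x,y):=c_0\eps\sum_{j,k}\omega_{jk}\phi_j(x)\psi_k(y),\qquad p_\omega(y|x):=p_*(y)+u_\omega(x,y).
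$$

We check the assumptions. Each $p_\omega(\cdot|x)$ is a density on the cube. By \eqref{eq:qq}, its Lipschitz constant is at most $2(d+1)+Cc_0$. Also $p_\omega=p_*w_x$ with $w_x:=1+u_\omega(x,\cdot)/\max\{p_*,1\}\ge1/2$. The bumps have disjoint interiors and vanish on their boundaries. Hence $\mathrm{Lip}(w_x)\le Cc_0$ and
$$
\|w_x-w_{x'}\|_\infty\le Cc_0\eps q\|x-x'\|,\qquad\mathrm{Lip}(w_x-w_{x'})\le Cc_0\eps qq'\|x-x'\|.
$$
Since $[f]\le(2\|f\|_\infty)^a\mathrm{Lip}(f)^{1-a}$, \eqref{eq:qq} shows that Lemma \ref{lem:example} applies with $B=Cc_0$. For small $c_0$, all three assumptions hold with the prescribed $L$ and $\beta$.

Changing one sign changes the joint density of $(X,Y)$ on a single box. This box has volume at most $1/S$, and both densities are at least $1/2$ on it. Their $\chi^2$ divergence is thus at most $8c_0^2\eps^2/S\le8c_0^2/n$. By $\KL\le\chi^2$ and Pinsker's inequality, the two sample laws are within $2c_0\le1/2$ in TV.

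On that box, the two densities are at $L^1$ distance $c_1\eps/S$, where $c_1>0$ depends only on $c_0$ and the dimensions. We now use Assouad's argument \cite{Tsy}. By the triangle inequality and the TV bound, any estimator has expected $L^1$ error at least $c_1\eps/(4S)$ on the box, on average over the two signs. Averaging over $\omega$ and summing over the $S$ boxes gives $\mathfrak R_n\ge c_1\eps/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:minimax}(ii)]
Write $p_x:=p_0(\cdot|x)$. We first prove the mixed smoothness bound
\begin{equation}\label{eq:mixed}
\mathrm{Lip}(p_x-p_{x'})\lesssim\|x-x'\|.
\end{equation}
Put $\eta:=\beta\|x-x'\|$. Since $a=0$, the function $\log p_t(\cdot|x)-\log p_t(\cdot|x')$ is $\eta$-Lipschitz. The densities $p_x$ are bounded and continuous, so letting $t\downarrow0$ gives
$$
p_x(y)p_{x'}(y')\le e^{\eta\|y-y'\|}p_x(y')p_{x'}(y).
$$
Integrating over $y'\in[0,1]^d$ yields $p_x\le e^{\eta\sqrt d}p_{x'}$, and the same holds with $x,x'$ exchanged. Thus $p_x$ and $p_{x'}$ are positive on the same set. On it, $\Gamma:=\log(p_x/p_{x'})$ is $\eta$-Lipschitz and bounded by $\eta\sqrt d$. Extend $\Gamma$ to $\R^d$ with the same two bounds. Then $p_x-p_{x'}=p_{x'}(e^\Gamma-1)$, which proves \eqref{eq:mixed}.

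We use a multiscale histogram. Let $\Pi_k$ map a measure on $[0,1]^d$ to its histogram on dyadic cubes of side $2^{-k}$. Put
$$
\ov k:=\Big\lfloor\frac{\log_2n}{d+2}\Big\rfloor,\qquad h_k:=\big(2^{k(d+2)}/n\big)^{1/(2+d_X)}\le1\quad(1\le k\le\ov k).
$$
Partition $\cX$ into $\lceil1/h_k\rceil^{d_X}$ equal cubes, and let $Q_k(x)$ be the one containing $x$. For a cube $Q$, let $P_Q$ be the law of $Y$ given $X\in Q$. Let $\wh P_Q$ be the empirical law of the $n_Q$ responses with $X_i\in Q$, taken to be zero if $n_Q=0$. On $[0,1]^d$, define
$$
\wh p_x:=1+\sum_{k=1}^{\ov k}(\Pi_k-\Pi_{k-1})\wh P_{Q_k(x)}.
$$

Fix $k$ and write $Q=Q_k(x)$. By \eqref{eq:mixed}, the bias at this level satisfies
$$
\|(\Pi_k-\Pi_{k-1})(P_Q-p_x)\|_1\lesssim2^{-k}h_k.
$$
For the stochastic part, use the multinomial variances, Cauchy--Schwarz and $\E(n_Q+1)^{-1}\le1/(nP_X(Q))$. They give
$$
\E\|(\Pi_k-\Pi_{k-1})(\wh P_Q-P_Q)\|_1\lesssim\E\sqrt{\frac{2^{kd}}{n_Q+1}}\le\sqrt{\frac{2^{kd}}{nP_X(Q)}}.
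$$
The $P_X$-average of this bound is at most $C(2^{kd}h_k^{-d_X}/n)^{1/2}=C2^{-k}h_k$. Finally, $\|p_x-\Pi_{\ov k}p_x\|_1\lesssim2^{-\ov k}$. Altogether,
$$
\E\int\|\wh p_x-p_x\|_1P_X(\mathrm dx)\lesssim n^{-\frac1{2+d}}+n^{-\frac1{2+d_X}}\sum_{k=1}^{\ov k}2^{\frac{k(d-d_X)}{2+d_X}}.
$$
If $d\ne d_X$, the sum is geometric and the bound is $\mathcal O(n^{-1/(2+\max\{d_X,d\})})$. If $d=d_X$, the sum equals $\ov k$. Replacing $\wh p_x$ by its normalized positive part at most doubles the error.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clt}]
Each $p_0(\cdot|x)$ is bounded by $L/2$ and supported in the unit cube. So every slab of sufficiently small constant width has probability at most $1/2$, and $\Cov(Y|X=x)\succcurlyeq2cI$ for some $c>0$.

Projection onto the cube does not increase the TV distance to $p_0(\cdot|x)$. On the event of Theorem \ref{th:main}(ii), the mean $\wh f(x)$ and covariance $\Sigma_x$ of the projected output therefore satisfy
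$$
\|\wh f(x)-f_0(x)\|\lesssim\delta_n,\qquad\Sigma_x\succcurlyeq cI.
$$
Given the fitted model, the outputs are i.i.d.\ and bounded. The Lindeberg--Feller theorem gives $\sqrt M\,\Sigma_x^{-1/2}(\ov{\wh Y}_x-\wh f(x))\Rightarrow\cN(0,I)$, and Chebyshev's inequality gives $\wh S_x^2-\Sigma_x\to0$ in probability. Both statements hold along every sequence of laws on the cube with covariance at least $cI$. They thus hold uniformly over such laws, and we may remove the conditioning. Since $\sqrt M\delta_n\to0$, Slutsky's lemma proves \eqref{eq:clt}.

For the converse, take the family $p_\omega$ with $D=d_X$, so that $q'=1$. Let $x_n$ be the center of one covariate cell, and take two sign vectors that differ only on that cell. Since $\int y_1\psi>0$, their regression functions differ at $x_n$ by at least $c\eps$. Their sample laws are within $1/2$ in TV.

As $\wh S_x$ is bounded, \eqref{eq:clt} implies $\ov{\wh Y}_{x_n}-f_0(x_n)=\mathcal O_P(M^{-1/2})$ under both laws. If $M\eps^2\to\infty$ along a subsequence, choosing the nearer of the two regression values would distinguish the laws with error tending to zero. This contradicts the TV bound. Hence $M=\mathcal O(\eps^{-2})$.
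\end{proof}

\end{document}
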